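# The Price of a Broadcast Signal in Mean Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field architecture of Bušić and Meyn, a central authority steers a population of Markovian agents with one scalar signal. The agents' generators are optimal in relative entropy while that signal is constant. This paper asks how much is lost when it varies, and which generators lose the least.

The *price* of a design is the worst-case ratio of the relative entropy it spends to the least relative entropy needed for the same aggregate output. We consider finite irreducible chains and small signals, uniformly over the time horizon. The results are as follows:

(i) For a reversible nominal model, the optimal smooth family of generators is found explicitly, and it is unique to first order, up to scale. The transfer function $G$ of its linearization is the minimum phase solution of $|G(j\omega)|^2=\mathrm{PSD}_Y(\omega)$, where $\mathrm{PSD}_Y$ is the power spectral density of one uncontrolled agent's output.

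(ii) Its price is at most $1+\frac1{2\pi}\log\kappa$, where $\kappa$ is the ratio of the extreme time constants of the output. This is sharp to within $\frac12$. The price of the original family can be as large as $(1+\kappa)^2/4\kappa$.

(iii) If the agents may filter the signal, the optimal price without preview is less than $2$ for every reversible model. It is less than $1/\sin^2(\pi/2\ell)$ whenever the stationary flow is made of cycles of length at most $\ell$. These constants are sharp.

## I. Introduction

A large population of flexible electric loads can be controlled through a single broadcast signal, provided each load knows how to respond. The choice of this response is the main design problem in the approach of [1], [2].

We adopt the setting of Bušić and Meyn [1]. An uncontrolled agent is an irreducible Markov process on a set $\mathsf X$ of $d$ states, with generator $\mathcal D$ and invariant distribution $\pi$. A nonconstant utility function $\mathcal U$ is given, and $\tilde{\mathcal U}=\mathcal U-\pi(\mathcal U)$. Under a broadcast signal $\{\zeta_t\}$, the distribution of the population and its output obey
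$$
\tfrac d{dt}\mu_t=\mu_t\mathcal D_{\zeta_t},\qquad \mu_0=\pi,\qquad r_t=\mu_t(\tilde{\mathcal U}).
$$
By a *family* we mean generators $\{\mathcal D_\zeta\}$ that are $C^2$ near $\zeta=0$, allow only the transitions of $\mathcal D$, and satisfy $\mathcal D_0=\mathcal D$ and $\mathcal D_0'\ne0$.

The family in [1] comes from Todorov's optimal control problem [3]. Its rates are $\mathcal D(x,x')v_\zeta(x')/v_\zeta(x)$, where $v_\zeta$ is the Perron eigenvector of $\mathcal D+\zeta\,\mathrm{diag}(\mathcal U)$. To first order, $\log v_\zeta=\zeta h_0$ up to a constant, where $\mathcal Dh_0=-\tilde{\mathcal U}$ and $\pi(h_0)=0$. For reversible $\mathcal D$, the main theorem of [1] gives
$$
\mathrm{Re}\,G(j\omega)=\mathrm{PSD}_Y(\omega).\tag{1}
$$
Here $G$ is the transfer function of the linearization, and $Y_t=\tilde{\mathcal U}(X_t)$ for the stationary uncontrolled process.

These generators are optimal for a constant signal, yet they are meant to be used with a varying one. So we ask: *how much relative entropy does a broadcast signal waste, and which family wastes the least?*

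A *law* $p$ is a distribution on sample paths with $X_0\sim\pi$. Its output is $r_t=\mathsf E_p[\tilde{\mathcal U}(X_t)]$. Its cost $D_T(p)$ is its relative entropy on $[0,T]$ with respect to the stationary nominal law $p^0$. Let
$$
J_T(r)=\inf\{D_T(p):\ p\text{ has output }r\text{ on }[0,T]\}.
$$
This is the cost to a planner who knows $r$ in advance and is not restricted to any architecture. The *price* of a family is the infimum of the constants $\gamma$ for which there is $\varepsilon>0$ such that
$$
D_T(p)\le\gamma J_T(r)\qquad\text{for all }T,\tag{2}
$$
whenever $p$ and $r$ are produced by a signal with $\|\zeta\|_\infty\le\varepsilon$.

Let $F$ be the stable, minimum phase transfer function with $F(0)>0$ and
$$
|F(j\omega)|^2=\mathrm{PSD}_Y(\omega).\tag{3}
$$
We show that for a reversible model the price is minimized by the rates
$$
\mathcal D_\zeta(x,x')=\mathcal D(x,x')\,e^{\zeta[k(x')-k(x)]},\qquad k=\tfrac12F(-\mathcal D)^{-1}h_0,\tag{4}
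$$
for $x\ne x'$. The linearization of this family is $F$ itself, so efficiency selects the identity (3) in place of (1). We then allow the agents to have memory, and find that the price is bounded in terms of cycle lengths alone.

Several families are proposed in [2], in discrete time, with steady-state optimality or passivity as the goal. The planner's problem and a penalized version are treated in [4], with the reference known in advance. Online control with relative entropy cost is studied in [5], [6], where the criterion is regret against stationary policies. These works do not bound the ratio (2).

For linear-quadratic problems, the optimal ratio of causal to clairvoyant cost was obtained by Goel and Hassibi [7] and by Sabag, Lale and Hassibi [8]. We borrow their idea of factoring the clairvoyant cost. The eigenvalue formula in Thm. IV.1(i) is a counterpart of the formula in [8], and has the algebraic form of the robustness formula of Glover and McFarlane [9]. Such formulas give a number for each system. To our knowledge, the optimal family and the sharp bounds over all models are new.

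Sec. II reduces the comparison of relative entropies to a quadratic problem. The optimal family is obtained in Sec. III. Agents with memory are treated in Sec. IV, where an example shows that the restriction to small signals is needed. Sec. V concludes.

## II. Relative entropy and its quadratic approximation

For functions on the edges $x\ne x'$ of the transition graph, put
$$
(a,a')=\sum_{x\ne x'}\pi(x)\mathcal D(x,x')\,a(x,x')\,a'(x,x'),\qquad |a|^2=(a,a).
$$
A function $f$ on $\mathsf X$ is regarded as the edge function $f(x')-f(x)$. Then
$$
(f,g)=-\langle f,\mathcal Dg\rangle_\pi-\langle\mathcal Df,g\rangle_\pi.\tag{5}
$$
On complex vectors, $(\cdot,\cdot)$ is bilinear and $|\cdot|$ is the Hermitian norm. The norm in $L^2[0,T]$ is written $\|\cdot\|_T$. Constants implied by $O(\cdot)$ never depend on $T$.

Write $c=\tilde{\mathcal U}$. Scaling the utility does not change any price, so we take $|c|=1$. Let $E$ be the span of $\{\mathcal D^mc:m\ge0\}$, and let $n=\dim E$. The form (5) is an inner product on $E$, and $\mathcal D$ is Hurwitz on $E$. Its adjoint on $E$ is denoted $A$.

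### A. Linear dynamics

We use Girsanov's theorem for jump processes in the following form [10]. If $D_T(p)<\infty$, then under $p$ the jumps to $x'$ have a predictable intensity $\mathcal D(X_{t-},x')[1+\alpha_t(x')]$, and
$$
D_T(p)=\mathsf E_p\int_0^T\sum_{x'\ne X_t}\mathcal D(X_t,x')\,\psi(\alpha_t(x'))\,dt,\tag{6}
$$
where $\psi(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha$. The formula also holds for every Markov law with bounded $\alpha$.

Put $a_t(x,x')=\mathsf E_p[\alpha_t(x');X_t=x]/\pi(x)$, which is integrable on $[0,T]$. The marginals satisfy $\frac d{dt}\mu_t(f)=\mu_t(\mathcal Df)+(a_t,f)$, and hence
$$
\mu_t(f)-\pi(f)=\int_0^t\big(a_s,e^{(t-s)\mathcal D}f\big)\,ds.\tag{7}
$$
The kernel decays exponentially, because constants have zero norm.

The *control* of $p$ is the orthogonal projection $u_t$ of $a_t$ on $E$. Define $\xi_t\in E$ by $(\xi_t,f)=\mu_t(f)$ for $f\in E$. Then, with no approximation,
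$$
\dot\xi=A\xi+u,\qquad \xi_0=0,\qquad r=(c,\xi).\tag{8}
$$

**Proposition II.1.** *The following hold for all small $\varepsilon$ and all $T$.*

*(i) Any $E$-valued $u$ with $\|u\|_\infty\le\varepsilon$ is the control of a Markov law that depends causally on $u$ and has $D_T\le\frac12(1+O(\varepsilon))\|u\|_T^2$.*

*(ii) Let $p$ be any law with $D_T(p)<\infty$ and control $u$. For any $E$-valued $\theta$ with $\|\theta\|_\infty\le\varepsilon$,*
$$
(1+\varepsilon)D_T(p)\ge\int_0^T(u_t,\theta_t)\,dt-\tfrac12(1+O(\varepsilon))\|\theta\|_T^2 .
$$

*Proof.* (i) Define $\mu_t$ by (7) with $a=u$, and let $\rho_t=\mu_t/\pi=1+O(\varepsilon)$. The rates
$$
\mathcal D(x,x')\Big[1+\frac{u_t(x')-u_t(x)}{\rho_t(x)}\Big]
$$
are positive on each edge, and $\mu_t$ solves their forward equation. The bound follows from (6), since $\psi(\alpha)=\frac12\alpha^2+O(\alpha^3)$.

(ii) Let $\psi^*(\theta)=e^\theta-1-\theta$. For a bounded edge function $\theta_t$, put $f_t(x)=\sum_{x'\neq x}\mathcal D(x,x')\psi^*(\theta_t(x,x'))$. Since $\psi(\alpha)\ge\alpha\theta-\psi^*(\theta)$,
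$$
D_T(p)\ge\int_0^T(a_t,\theta_t)\,dt-\int_0^T\mu_t(f_t)\,dt.\tag{9}
$$
For the given $\theta$ we have $(a_t,\theta_t)=(u_t,\theta_t)$ and $\int_0^T\pi(f_t)\,dt=\frac12(1+O(\varepsilon))\|\theta\|_T^2$. By (7),
$$
\int_0^T(\mu_t-\pi)(f_t)\,dt=\varepsilon\int_0^T(a_s,\theta'_s)\,ds,\qquad \theta_s'=\frac1\varepsilon\int_s^Te^{(t-s)\mathcal D}f_t\,dt .
$$
Because $f_t=O(\varepsilon|\theta_t|)$, we have $\|\theta'\|_\infty=O(\varepsilon)$ and $\|\theta'\|_T=O(\|\theta\|_T)$. Applying (9) to $\theta'$ gives $\int_0^T(a_s,\theta'_s)\,ds\le D_T(p)+O(\|\theta\|_T^2)$, and (ii) follows. ∎

Let $H(s)=(sI-\mathcal D)^{-1}c$. The transfer function of (8) from $\zeta$ to $r$, when $u=g\zeta$, is
$$
G_g(s)=(g,H(s)).
$$
By (5), $|H(j\omega)|^2=2\,\mathrm{Re}\,\langle c,H(j\omega)\rangle_\pi=\mathrm{PSD}_Y(\omega)$.

### B. Spectral factorization

Let $N$ be the orthogonal complement of $c$ in $E$. Paths in $N$ produce no output. Define $A_0\colon N\to N$ and $b\in N$ by
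$$
Az=A_0z+(b,z)c,\qquad z\in N.
$$
The pair $(b^\top,A_0)$ is observable. Indeed, an eigenvector of $A_0$ with $(b,z)=0$ would be an eigenvector of $A$ orthogonal to $c$, and hence to every $\mathcal D^mc$.

The standard linear-quadratic regulator theorem [11], applied in each direction of time, now gives positive definite operators $P_\pm$ on $N$ with
$$
(z,P_\pm z)=\min\Big\{\int_{\mathbb R_\pm}|\dot\eta-A\eta|^2dt:\ \eta_t\in N,\ \eta_0=z\Big\}.\tag{10}
$$
They satisfy
$$
\pm(A_0^\top P_\pm+P_\pm A_0)-P_\pm^2+bb^\top=0.\tag{11}
$$
The operators $\pm A_0-P_\pm$ are Hurwitz, and the minimizers solve $\dot\eta=(A_0\mp P_\pm)\eta$. Thus $P_-$ is the cost of *preparing* a state without output, and $P_+$ is the cost of *erasing* it without output.

Define $k=c+P_-^{-1}b$. We will see that this agrees with (4) in the reversible case. Let $\mathcal R_\varepsilon$ be the set of Lipschitz signals with $r_0=0$ and $\|r\|_\infty,\|\dot r\|_\infty\le\varepsilon$. The first two parts of the next result are the classical innovations representation, with $k$ as the Kalman gain.

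**Proposition II.2.** *For any nominal model and all small $\varepsilon$:*

*(i) $G_k$ is the spectral factor $F$, and $F(s)\sim1/s$ at infinity.*

*(ii) Each $r\in\mathcal R_\varepsilon$ is the output of a unique control $kw$ with $w$ scalar. The signal $w$ depends causally on $r$, and $\|w\|_\infty=O(\varepsilon)$. Every control $u$ with output $r$ satisfies $w=\Theta u$, where $\Theta$ is a fixed stable filter that is a contraction in $L^2[0,T]$.*

*(iii) $J_T(r)\ge\frac12(1-O(\varepsilon))\|w\|_T^2$.*

*Proof.* Put $u=kw$ and $\xi=rc+z$ in (8), with $z\in N$. With a subscript denoting projection on $N$, this gives
$$
w=\dot r-(c,Ac)r-(b,z),\qquad \dot z=A_0z+r(Ac)_N+P_-^{-1}b\,w .
$$
This inverse system has state matrix $A_0-P_-^{-1}bb^\top$. By (11) it equals $P_-^{-1}(-A_0-P_-)^\top P_-$, so it is Hurwitz. The claims about $w$ follow, and $G_k$ is minimum phase. Also $G_k(s)\sim(k,c)/s=1/s$.

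Let $Q=P_-^{-1}$ on $N$ and $Qc=0$. Checking blocks with (11) gives $AQ+QA^\top+I=kk^\top$. Apply this Hermitian form to $H=H(j\omega)$. Since $QA^\top H=j\omega QH$, the first two terms cancel, and $|H|^2=|G_k(j\omega)|^2$. This proves (i).

The controls $u$ and $kw$ have the same output exactly when the difference $\eta$ of their states stays in $N$. Equivalently,
$$
w=(c,u)+(b,\eta),\qquad \dot\eta=A_0\eta+u_N-P_-^{-1}b\,w,\qquad\eta_0=0.\tag{12}
$$
These equations define $\Theta$, whose state matrix is the same Hurwitz matrix. From (11) and (12),
$$
|u|^2=w^2+\tfrac d{dt}(\eta,P_-\eta)+|u_N-P_-\eta|^2 .
$$
Integration completes the proof of (ii).

Finally, let $\theta=\Theta^*w$, with the adjoint taken on $[0,T]$. The filter is a constant plus convolution with an exponentially decaying kernel. Hence $\|\theta\|_\infty=O(\varepsilon)$, and $\int_0^T(u,\theta)\,dt=\|w\|_T^2$ for every integrable $u$ with output $r$. Since $\|\theta\|_T\le\|w\|_T$, Prop. II.1(ii) gives (iii). ∎

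## III. The optimal family of generators

For a reversible model, $-\mathcal D$ is self-adjoint on $E$ with cyclic vector $c$. Its eigenvalues on $E$ are therefore simple, say $0<\lambda_1<\dots<\lambda_n$. They are the decay rates of the autocovariance $R(t)$ of $Y$. Put $\kappa=\lambda_n/\lambda_1$, and let $\varphi(\omega)=-\arg F(j\omega)$.

**Theorem III.1.** *Let the nominal model be reversible.*

*(i) The price of the family of [1] is*
$$
\frac{|R'(0+)|}{R(0)^2}\int_0^\infty R(t)\,dt .
$$
*Its maximum over models with a given $\kappa$ is $(1+\kappa)^2/4\kappa$.*

*(ii) The least price of any family is*
$$
\gamma^\circ=\frac12+\frac1{2\pi}\int_0^\infty\sin2\varphi(\omega)\,\frac{d\omega}\omega .\tag{13}
$$
*It is attained by (4). A family is optimal if and only if its derivative at $\zeta=0$ is a nonzero multiple of that of (4).*

*(iii) We have $\gamma^\circ\le\min\{n,\,1+\frac1{2\pi}\log\kappa\}$. For each $\kappa>1$ there is a reversible model with $\gamma^\circ\ge\frac12+\frac1{2\pi}\log\kappa$.*

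The proof has two steps. Sec. III-A expresses the price in the frequency domain, and Sec. III-B solves the resulting minimax problem.

An example shows the size of the gain. Let $X=(Z^1,Z^2)$, where the $Z^i\in\{\pm1\}$ are independent and change sign at rates $1/2$ and $\kappa/2$. Take $\mathcal U\propto Z^1+Z^2$, so that
$$
F(s)=\frac{s+\sqrt\kappa}{(s+1)(s+\kappa)} .
$$
The family of [1] tilts in the direction $Z^1+Z^2/\kappa$, at price $(1+\kappa)^2/4\kappa$. The optimal direction is $Z^1+Z^2/\sqrt\kappa$, at price $2(1+\kappa)/(1+\sqrt\kappa)^2$. For $\kappa=100$ these prices are about $25.5$ and $1.67$.

### A. The price of a family

Given a family, let $a^0(x,x')=\mathcal D_0'(x,x')/\mathcal D(x,x')$, and let $g$ be the projection of $a^0$ on $E$. The linearization has transfer function $G_g$. The next result does not require reversibility.

**Proposition III.2.** *The price of a family is at least*
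$$
|a^0|^2\sup_\omega\frac{\mathrm{PSD}_Y(\omega)}{|G_g(j\omega)|^2}.\tag{14}
$$
*Equality holds if $G_g$ is minimum phase with relative degree one.*

*Proof.* Suppose that $\|\zeta\|_\infty\le\varepsilon$, and let $\rho_t=\mu_t/\pi$. Then $a_t=\rho_t(x)[\zeta_ta^0+O(\zeta_t^2)]$, so (7) gives $\rho_t=1+O(\varepsilon)$. Consequently,
$$
u_t=g\zeta_t+O(\varepsilon|\zeta_t|),\qquad D_T=\tfrac12\big(|a^0|^2+O(\varepsilon)\big)\|\zeta\|_T^2.\tag{15}
$$

Suppose that (2) holds. Fix $\omega>0$ and $z$ in the complexification of $N$. Choose a smooth path $\eta$ in $N$ with $\eta_0=0$ and $\eta_t=\mathrm{Re}(ze^{j\omega t})$ for $t\ge1$. Take $\zeta_t=\varepsilon\cos\omega t$.

The control $u+\varepsilon(\dot\eta-A\eta)$ has the same output as $u$, so it bounds $J_T$ through Prop. II.1(i). Letting $\varepsilon\to0$ and then $T\to\infty$ in (2) gives
$$
|a^0|^2\le\gamma\,|g+(j\omega I-A)z|^2 .
$$
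As $z$ varies, $(j\omega I-A)z$ fills the hyperplane $\{v:(v,H(j\omega))=0\}$. Its distance from $g$ is $|G_g(j\omega)|/|H(j\omega)|$. This proves the lower bound.

Under the additional hypothesis, $F/G_g$ is stable and proper. The output lies in $\mathcal R_{O(\varepsilon)}$, and $\Theta(g\zeta)=(G_g/F)\zeta$. Thus (15) implies
$$
\|w\|_T\ge\big(\|F/G_g\|_\infty^{-1}-O(\varepsilon)\big)\|\zeta\|_T .
$$
The upper bound now follows from Prop. II.2(iii) and (15). ∎

### B. Optimality of the spectral factor

Assume reversibility, and use an orthonormal eigenbasis of $E$ in which every $c_i$ is positive. Then $H_i(s)=c_i/(s+\lambda_i)$, and
$$
F(s)F(-s)=\sum_i\frac{c_i^2}{\lambda_i^2-s^2}.\tag{16}
$$
The right side has a zero $\nu_m$ in each interval $(\lambda_m,\lambda_{m+1})$. Hence
$$
F(s)=\frac{\prod_{m=1}^{n-1}(s+\nu_m)}{\prod_{i=1}^n(s+\lambda_i)}=\sum_i\frac{k_ic_i}{s+\lambda_i}.\tag{17}
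$$
Taking residues at $-\lambda_i$ in (16) gives
$$
k_i=\frac{c_i}{2\lambda_iF(\lambda_i)}>0,\tag{18}
$$
which is the formula for $k$ in (4).

By Prop. III.2, the family (4) has price $|k|^2$, and the ratio in (14) is the same at all frequencies. To show that no family does better, we construct a worst-case distribution of frequencies.

**Proposition III.3.** *For every $g\in E$,*
$$
|k|^2\inf_\omega\frac{|G_g(j\omega)|^2}{\mathrm{PSD}_Y(\omega)}\le|g|^2,
$$
*with equality only if $g$ is a multiple of $k$.*

*Proof.* Let $V=H/F$. This rational function is bounded on the closed right half plane, with $V(\infty)=c$ and $(k,V)\equiv1$. Put $\nu_0=0$. The interlacing $\nu_0<\lambda_1<\nu_1<\dots<\lambda_n$ implies
$$
\frac1{2sF(s)}=\frac12+\sum_{m=0}^{n-1}\frac{\beta_m}{s+\nu_m},\qquad\beta_m>0 .
$$
Together with (18), this gives
$$
k=\tfrac12V(\infty)+\sum_m\beta_mF(\nu_m)V(\nu_m).
$$
For $\nu>0$, Poisson's formula expresses $V(\nu)$ as an average of the values $V(j\omega)$. So there is a positive measure $\sigma$ on $\mathbb R\cup\{\infty\}$ with
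$$
k=\int V(j\omega)\,\sigma(d\omega).
$$
Pairing with $k$ shows that its total mass is $|k|^2$.

Consider the symmetric matrix $M=\int\mathrm{Re}(VV^*)\,d\sigma$. It satisfies $Mk=k$, because $(k,V)\equiv1$. Its entries are positive, because
$$
\mathrm{Re}\,\frac1{(\lambda_i+j\omega)(\lambda_l-j\omega)}=\frac{\lambda_i\lambda_l+\omega^2}{(\lambda_i^2+\omega^2)(\lambda_l^2+\omega^2)}>0 .
$$
Since $k$ has positive entries, the Perron–Frobenius theorem shows that $1$ is the largest eigenvalue of $M$, and that it is simple. Therefore
$$
|k|^2\inf_\omega|(g,V(j\omega))|^2\le\int|(g,V)|^2d\sigma=(g,Mg)\le|g|^2,
$$
and the last inequality is strict unless $g$ is a multiple of $k$. ∎

*Proof of Thm. III.1.* (i) Here $a^0=g=h_0$. Put $m_q=\sum_ic_i^2\lambda_i^{-q}$, so that $m_0=1$ and $|h_0|^2=m_2$. The transfer function is
$$
G(s)=\sum_i\frac{c_i^2}{\lambda_i(s+\lambda_i)}.
$$
Its residues are positive, so it has $n-1$ simple negative zeros $-\tau_l$, at which $G'<0$. Hence
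$$
\frac1{G(s)}=\frac s{m_1}+\frac1{m_1^2}-\sum_l\frac{|G'(-\tau_l)|^{-1}}{s+\tau_l}.
$$
By (1), $\mathrm{PSD}_Y/|G|^2=\mathrm{Re}(1/G)$ on the imaginary axis, and the supremum is $m_1^{-2}$. The price is thus $m_0m_2/m_1^2$.

This is the stated expression, since $R(t)=\sum_ic_i^2e^{-\lambda_i|t|}/2\lambda_i$. It also equals $\mathsf E[\lambda]\,\mathsf E[1/\lambda]$ for weights proportional to $c_i^2/\lambda_i$. Kantorovich's inequality bounds it by $(1+\kappa)^2/4\kappa$, with equality in the example above.

(ii) Since $|a^0|\ge|g|$, Props. III.2 and III.3 show that the least price is $|k|^2$. They also show that it is attained exactly when $a^0$ is a nonzero multiple of $k$.

To evaluate $|k|^2$, let $B(s)=F(s)/F(-s)$. Then $B(0)=1$, $B(\infty)=-1$, and $B(j\omega)=e^{-2j\varphi(\omega)}$. In the open left half plane, the poles of $B(s)/s$ are the points $-\lambda_i$. By (17) and (18) the residues are $-2k_i^2$.

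Integrate around this half plane, with an indentation that excludes the origin. The small and large semicircles each contribute $-j\pi$, so
$$
-2j\int_0^\infty\sin2\varphi\,\frac{d\omega}\omega-2\pi j=-4\pi j|k|^2 .
$$
This is (13).

(iii) By (17), $F(\lambda_i)\ge k_ic_i/2\lambda_i$. Then (18) gives $k_i^2\le1$, so $\gamma^\circ\le n$.

For $\omega>0$, interlacing gives
$$
\arctan(\omega/\lambda_n)\le\varphi(\omega)\le\arctan(\omega/\lambda_1).
$$
For $\omega\le\lambda_1$ it follows that $\sin2\varphi\le2\omega\lambda_1/(\omega^2+\lambda_1^2)$. This range contributes at most $\pi/2$ to the integral in (13). The same holds for $\omega\ge\lambda_n$, and the remaining range contributes at most $\log\kappa$. This proves the upper bound.

For the lower bound, let $\lambda_1,\nu_1,\lambda_2,\dots,\lambda_n$ be a geometric progression from $1$ to $\kappa$, and define $F$ by the product in (17). The coefficients $c_i^2$ in (16) are positive, by interlacing. They are realized by $\mathcal U=\sum_ic_i(2\lambda_i)^{-1/2}Z^i$, with independent $Z^i\in\{\pm1\}$ changing sign at rates $\lambda_i/2$.

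As $n\to\infty$, the alternating sum of arctangents that defines $\varphi(\omega)$ tends to $\frac12[\arctan\omega+\arctan(\omega/\kappa)]$. By Fatou's lemma, the lower limit of the integral in (13) is at least
$$
\int_0^\infty\frac{(1+\kappa)\,d\omega}{\sqrt{(1+\omega^2)(\kappa^2+\omega^2)}}\ge\int_0^\infty\frac{(1+\kappa)\,d\omega}{(1+\omega)(\kappa+\omega)}=\frac{\kappa+1}{\kappa-1}\log\kappa .
$$
This exceeds $\log\kappa$, so any large $n$ will do. ∎

## IV. Agents with memory

An agent that uses a family reacts only to the present value of the signal. We now remove this restriction, but still allow no preview.

A *causal scheme* assigns to each $r$ in some $\mathcal R_{\varepsilon_0}$ a law with output $r$. The restriction of this law to $[0,T]$ may depend only on the restriction of $r$ to $[0,T]$. The price of the scheme is defined by (2), with $r\in\mathcal R_\varepsilon$ in place of $\|\zeta\|_\infty\le\varepsilon$. Let $\gamma^*$ be the infimum of these prices.

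The model has *cycle length at most $\ell$* if the flow $\pi(x)\mathcal D(x,x')$, $x\ne x'$, is a nonnegative combination of unit flows around directed cycles of length at most $\ell$ (see [12]). Every model has cycle length at most $d$, and $\ell=2$ is reversibility.

**Theorem IV.1.** *The following hold without assuming reversibility.*

*(i) $\gamma^*=1+\lambda_{\max}(P_-^{-1}P_+)$, where the eigenvalue is read as zero if $n=1$. This value is approached by schemes whose rates are computed from a finite-dimensional linear filter of $(r,\dot r)$.*

*(ii) If the cycle length is at most $\ell$, then*
$$
\gamma^*<\frac1{\sin^2(\pi/2\ell)} .
$$
*In particular, $\gamma^*<2$ for every reversible model.*

*(iii) For each $\ell\ge2$, this bound is the supremum of $\gamma^*$ over all finite models with cycle length at most $\ell$ and all utility functions.*

Before the proof we show that no such bound holds for large references, even for reversible models with three states.

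Take $\mathsf X=\{-1,0,1\}$ and $\mathcal U(x)=x$. The rates are symmetric, equal to $1$ between $\pm1$ and to a small $\delta$ between $0$ and $\pm1$. Let $T_0=1/\delta$ and $T=T_0+3$. Consider the law that suppresses all jumps into $0$, and after $T_0$ also suppresses jumps from $1$ to $-1$. By (6), its cost on $[0,T]$ is at most $4+3\delta$. Its output $r$ vanishes up to $T_0$, and
$$
r_T\ge1-\tfrac13e^{-2}-e^{-3}-2\delta>\tfrac34 .
$$

A causal scheme with a finite ratio must assign $p^0$ to the zero reference, so it agrees with $p^0$ up to $T_0$. To track $r$, it must give probability at least $\frac13-\frac14$ to the event $\{X_{T_0}=0,\ X_T\ne0\}$. The nominal probability of this event is at most $2\delta$. The cost is therefore at least $\frac1{12}\log(1/2\delta)-\log2$, which is unbounded as $\delta\to0$.

### A. The optimal causal price

*Proof of Thm. IV.1(i).* Fix $\gamma>1+\lambda_{\max}(P_-^{-1}P_+)$ and put $\tau=1-1/\gamma$. Then $W=\tau P_+^{-1}-(1-\tau)P_-^{-1}$ is positive definite. Given $r$, obtain $w$ from Prop. II.2 and define
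$$
q=W^{-1}\eta,\qquad\dot\eta=A_0\eta-q-P_-^{-1}b\,w,\qquad u=[w-(b,\eta)]c-q,
$$
with $\eta_0=0$. By (12), the control $u$ has output $r$.

Let $\beta_\pm=(b,P_\pm^{-1}q)$. Equation (11) gives $\pm2(q,A_0P_\pm^{-1}q)=|q|^2-\beta_\pm^2$, and so
$$
\tfrac d{dt}(\eta,W^{-1}\eta)=-|q|^2-\tau\beta_+^2-(1-\tau)\beta_-^2-2\beta_-w .
$$
Also $w-(b,\eta)=\tau(-\beta_+)+(1-\tau)(\beta_-+\gamma w)$. By convexity,
$$
[w-(b,\eta)]^2\le\tau\beta_+^2+(1-\tau)\beta_-^2+2\beta_-w+\gamma w^2 .
$$
Adding these relations gives
$$
\tfrac d{dt}(\eta,W^{-1}\eta)+|u|^2\le\gamma w^2 .
$$
With $w=0$ and arbitrary $\eta_0$, this shows that the filter is stable. Hence $\|u\|_\infty=O(\varepsilon)$ for $r\in\mathcal R_\varepsilon$. Integration gives $\|u\|_T^2\le\gamma\|w\|_T^2$. By Props. II.1(i) and II.2(iii), the resulting scheme has price at most $\gamma$.

For the converse we may assume $n>1$. Fix a nonzero $z\in N$ and put $m_\pm=(z,P_\pm z)$. Let $\eta^+$ be the minimizer in (10) on $\mathbb R_+$, and let
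$$
u^+=\dot\eta^+-A\eta^+=-P_+\eta^+-(b,\eta^+)c .
$$
Given $\delta>0$, cut off and shift the minimizer on $\mathbb R_-$. This yields a smooth path in $N$ from $0$ to $z$ on some interval $[0,T_0]$, whose control $u^-$ has $\|u^-\|_{T_0}^2\le m_-+\delta$. Consider the reference that vanishes up to $T_0$ and continues as
$$
r_{T_0+t}=\varepsilon(c,e^{tA}z).
$$
It lies in $\mathcal R_{O(\varepsilon)}$, since $(c,z)=0$.

Now put $\tau=m_+/(m_++m_-)$. A planner can apply $\varepsilon\tau u^-$ followed by $-\varepsilon(1-\tau)u^+$. The state at $T_0+t$ is then $\varepsilon[e^{tA}z-(1-\tau)\eta_t^+]$, so the output is $r$. For all $T$, Prop. II.1(i) gives
$$
J_T(r)\le\tfrac12\varepsilon^2(1+O(\varepsilon))\Big[\frac{m_+m_-}{m_++m_-}+\delta\Big].\tag{19}
$$

A causal scheme of finite price agrees with $p^0$ up to $T_0$, so $\xi_{T_0}=0$. Let $u$ be its control. The path $\eta_t=\varepsilon e^{tA}z-\xi_{T_0+t}$ lies in $N$, and it is bounded because each $\mu_t$ is a probability distribution. By (11),
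$$
\tfrac d{dt}(\eta_t,P_+\eta_t^+)=-(\dot\eta_t-A\eta_t,u_t^+)=(u_{T_0+t},u_t^+).
$$
Thus $\int_0^\infty(u_{T_0+t},u_t^+)\,dt=-\varepsilon m_+$. Apply Prop. II.1(ii) with $\theta=0$ before $T_0$ and $\theta_{T_0+t}=-\varepsilon u_t^+$. This gives
$$
\lim_{T\to\infty}D_T\ge\tfrac12\varepsilon^2(1-O(\varepsilon))\,m_+ .
$$
Compare with (19), and let $\varepsilon\to0$ and then $\delta\to0$. The price is at least $1+m_+/m_-$, and it remains to maximize over $z$. ∎

### B. Time reversal

A path that prepares a state can be run backwards to erase it. For a reversible model the reversed path is always cheaper, as in the theory of Onsager and Machlup [13]. In general, the difference is controlled by the sector condition that comes with a cycle decomposition [12].

*Proof of Thm. IV.1(ii).* Put $\alpha=\pi/\ell$. Define a positive definite $\Sigma$ and a skew-symmetric $S$ on $E$ by
$$
(f,\Sigma g)=\langle f,g\rangle_\pi,\qquad(f,Sg)=\langle f,\mathcal Dg\rangle_\pi-\langle\mathcal Df,g\rangle_\pi .
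$$
By (5), $-2A\Sigma=I+S$.

The contributions of a cycle of length $m\le\ell$ to $(f,Sg)$ and $(f,g)$ are diagonalized by the discrete Fourier transform. The multipliers are $2j\sin\vartheta$ and $2-2\cos\vartheta$, with $\vartheta$ a multiple of $2\pi/m$. The first is at most $\cot\alpha$ times the second in modulus. Summing over cycles and using the Cauchy–Schwarz inequality gives $\|S\|\le\cot\alpha$.

Let $\eta$ be the minimizer in (10) on $\mathbb R_-$, with $z\ne0$. Put $\chi=\frac12\Sigma^{-1}\eta$, so that $-A\eta=\chi+S\chi$. Since $(\chi,S\chi)=0$,
$$
\int_{\mathbb R_-}|{\pm\dot\eta}-A\eta|^2dt=I_\pm\pm\tfrac12(z,\Sigma^{-1}z),\qquad I_\pm=\int_{\mathbb R_-}\big(|{\pm\dot\eta}+S\chi|^2+|\chi|^2\big)dt .
$$
The upper sign gives $(z,P_-z)>I_+$. The lower sign is the cost of the reversed path, so $(z,P_+z)<I_-$.

Now $|{-\dot\eta}+S\chi|\le|\dot\eta+S\chi|+2\cot\alpha\,|\chi|$. The matrix $\left(\begin{smallmatrix}1&2\cot\alpha\\0&1\end{smallmatrix}\right)$ has norm $\cot(\alpha/2)$, so $I_-\le\cot^2(\alpha/2)\,I_+$. By part (i), $\gamma^*<1+\cot^2(\alpha/2)$, as claimed. ∎

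### C. Sharpness

We need a lower bound on $\gamma^*$ and a graph on which it is large.

**Lemma IV.2.** *Let $f=H(1)$, and let $v$ be the component of $(I-\mathcal D)^{-1}f$ orthogonal to $f$. Then $\gamma^*\ge1+4|v|^2/|f|^2$.*

*Proof.* We may assume $v\ne0$. Put $z=(I-A)^{-1}v$. Then $(z,c)=(v,f)=0$ and $(z,f)=|v|^2$. The path $e^tz$ shows that $(z,P_-z)\le|v|^2/2$.

For the optimal erasing path, $\frac d{dt}[e^{-t}(f,\eta_t^+)]=e^{-t}(f,u_t^+)$. Integration and the Cauchy–Schwarz inequality give $(z,P_+z)\ge2|v|^4/|f|^2$. Apply Thm. IV.1(i). ∎

Consider a directed multigraph with two distinguished vertices, called terminals. A function is *harmonic* if its increments along the edges leaving each non-terminal vertex sum to zero. Angles are measured with the inner product of Sec. II, with unit flow on every edge.

**Lemma IV.3.** *Let $\ell\ge2$ and $\alpha=\pi/\ell$. There are connected graphs, formed from directed cycles of length at most $\ell$, that carry a harmonic function $f_1$ and a function $f_2$ vanishing at the terminals, whose angle is arbitrarily close to $\pi-\alpha$.*

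*Proof.* For $\ell=2$, take a path on three vertices with edges in both directions and terminals at the ends. The functions $f_1=(-1,0,1)$ and $f_2=(0,1,0)$ are orthogonal.

For $\ell\ge3$ we imitate a long conducting strip with a Hall effect. Begin with the directed regular polygon with vertices $\upsilon_m=je^{2j\alpha m}$ in the complex plane. Its edge vectors are
$$
\Delta_m=\upsilon_{m+1}-\upsilon_m=2j\sin\alpha\,e^{j\alpha}\upsilon_m .
$$
The polygon is symmetric about the imaginary axis. So the sum of $\Delta_m$ over the vertices at a given height is a real multiple of $e^{j\alpha}$. This sum is annihilated by the real-linear function $L=\mathrm{Re}-\cot\alpha\,\mathrm{Im}$.

Fix a large integer $M$. Round the real parts of the vertices down to multiples of $1/M$. Take all horizontal translates by multiples of $1/M$ that have a vertex in the strip $0<\mathrm{Re}<M$. Merge the vertices with $\mathrm{Re}\le0$ into a terminal placed at $0$, and those with $\mathrm{Re}\ge M$ into a terminal placed at $M$. Loops are kept during this proof and deleted afterwards.

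The graph is a union of cycles of length at most $\ell$. It is connected, since each polygon shares a vertex with its translate by a fixed nonzero amount. A non-terminal vertex has exactly one outgoing edge of type $m$ for each $\upsilon_m$ at its height.

On an edge $(x,x')$ of type $m$, let $\epsilon(x,x')=x'-x-\Delta_m$. This error is $O(1)$ on the $O(M)$ edges that touch a terminal, and $O(1/M)$ on the other $O(M^2)$ edges. Thus $|\epsilon|=O(\sqrt M)$. The errors sum to zero around each polygon.

The vectors $\Delta_m$ are isotropic, and the number of polygons is of order $M^2$. Hence $L$ and $f_2=\mathrm{Im}$, as functions on the graph, have norms of order $M$. Their angle tends to the Euclidean angle between $(1,-\cot\alpha)$ and $(0,1)$, which is $\pi-\alpha$.

Let $f_1$ be the harmonic function equal to $L$ at the terminals, and let $g=L-f_1$. Since $g$ vanishes at the terminals, summing over edges gives
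$$
\tfrac12|g|^2=-\sum g(x)[g(x')-g(x)]=-\sum g(x)L(x'-x)=-\sum g(x)L(\epsilon(x,x')).
$$
On each polygon we may subtract a constant from $g$ in the last sum. It is therefore $O(|g|\,|\epsilon|)$, and $|g|=O(\sqrt M)=o(|L|)$. Replacing $L$ by $f_1$ does not change the limiting angle. ∎

*Proof of Thm. IV.1(iii).* Take a graph from Lemma IV.3. Normalize $|f_1|=|f_2|=1$, let $\vartheta$ be their angle, and put $f=f_1+f_2$.

Give each edge rate $\delta$ if it leaves a terminal, and rate $1/\delta$ otherwise. The stationary flow is then the same on all edges. So the cycle length is at most $\ell$, and the inner product depends on $\delta$ only through a scalar factor, which does not affect Lemma IV.2.

Choose $\mathcal U=(I-\mathcal D)f$, so that $H(1)=f$ up to scale and an additive constant. The value of $(I-\mathcal D)^{-1}f$ at $x$ is the mean of $f(X)$ at an independent unit exponential time, starting from $x$. As $\delta\to0$, it tends to the mean of $f$ at the first terminal visited, which is $f_1(x)$.

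In Lemma IV.2 we thus have $|f|=2\cos(\vartheta/2)$ and $|v|\to\sin(\vartheta/2)$. Hence
$$
\liminf_{\delta\to0}\gamma^*\ge\frac1{\cos^2(\vartheta/2)} .
$$
Letting $\vartheta\to\pi-\pi/\ell$ completes the proof. ∎

## V. Conclusions

For reversible agents and small signals, the worst-case price takes three different forms. It is linear in the ratio of time constants for the generators that are optimal in steady state. It is logarithmic for the best family, whose linearization is the spectral factor of the output. With a filter at each agent, it is less than two.

Several questions remain. Without reversibility, tilting by the Kalman gain $k$ still gives a minimum phase linearization with price $|k|^2$, by Props. II.2 and III.2. We do not know which family is optimal in that case. The extremal models for cycle length $\ell$ have many more than $\ell$ states, so the sharp bound in terms of $d$ is also open. Finally, the admissible signal amplitude depends on the model, and explicit estimates for it would be useful in applications.
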